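# Equal Opportunity Without Randomization: On Continuous Data, the Cube of the Kernel Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of classification error under fairness constraints on the true error rates. This problem is nonconvex, and Lagrangian methods solve it only over random mixtures of classifiers. We prove that, on continuous data, a fixed power of the kernel removes the need for randomization.

For inputs with a density and analytic models, such as those of the linear, polynomial and Gaussian kernels, every mixture is matched exactly on any $k$ prescribed rates by one deterministic classifier for the kernel $\kappa^D$, where $D$ depends only on $k$. A bias term and one continuous feature suffice for a match to any accuracy at the same degree. For equal opportunity between two groups, $\kappa^3$ reaches the Lagrangian bound of $\kappa$. The exponent three is optimal: fair classifiers for $\kappa^2$ can be almost as bad as a constant while those for $\kappa^3$ are almost perfect.

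For finite-dimensional analytic classes, we learn such a classifier from $n$ examples with $O(\log n)$ calls to an unconstrained cost-sensitive oracle. Finally, we show that a randomized rule built from linear tests can always be derandomized at bounded degree if and only if its Fourier $\ell_1$ norm is at most one.

## 1 Introduction

Donini et al. [1] formulate fair learning as the search for one kernel classifier of least misclassification error among those that satisfy Equal Opportunity (EO) [2] up to a tolerance $\epsilon$. They call this their final goal. Since it is nonconvex, they replace it with a convex surrogate, whose solution is guaranteed to be fair only if a further condition on its scores happens to hold.

One can instead keep the true constraint and move it into the objective with a Lagrange multiplier [3]. This needs only unconstrained learning, but it returns a lottery over classifiers. The same applicant may then be accepted on one day and rejected on the next. The lottery cannot be dispensed with inside the original class, because the best fair mixture may be far more accurate than every fair member of that class.

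In this paper we ask how much a kernel class must be enlarged before one of its members performs as well as the best fair mixture. There is reason to expect that no fixed power of the kernel is enough, since even the intersection of two halfspaces is not a polynomial threshold function of bounded degree [12, 13]. We show that a fixed power is nevertheless enough on continuous data, in the sense of Definition 1. The exponent does not depend on the dimension, the margin, the distribution or the desired accuracy.

Our contributions are threefold.

1. In Section 2.2 we prove an exact derandomization theorem. It implies that the cube of the kernel reaches the Lagrangian bound for EO between two groups, and we show that the square does not. For $q$ constraints, the least sufficient exponent lies between $2q+1$ and $(2q+1)^{\lceil\log_2(q+1)\rceil}$.
2. In Section 2.3 we give a learning algorithm for two groups and finite-dimensional classes, assuming a cost-sensitive oracle. It has risk and fairness bounds of the same form as in [1], but it competes with all fair mixtures and never solves a constrained problem over the class.
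3. In Section 3 we give an approximate construction whose degree is polylogarithmic in the number of groups, for groups of non-negligible probability. We also determine exactly which randomized rules admit derandomization at bounded degree.

**Previous Work.** Related methods fall into three families. The first relaxes the constraint [1, 4, 5]. A relaxed constraint can be met by an unfair classifier [6], and conditions for Fisher consistency are studied in [7]. By Proposition 1 below, no method that stays in the original class can compete with the best fair mixture in general.

The second family uses the Lagrangian and returns a mixture [3, 8]. For $q$ constraints, $q+1$ components suffice [8].

The third family removes randomization afterwards. Lyapunov's convexity theorem does so exactly when all measurable classifiers are allowed [9]. Duality bounds derived from it depend on how well the model class approximates a much larger function space [10]. Cotter, Gupta and Narasimhan [11], the closest work in its aim, choose the component by hashing the input. Their classifier is approximate and is not given as a kernel model. Rational approximation [14] can turn a combination of halfspaces into a polynomial threshold, but the degree grows as the margin shrinks.

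Our topological tool, Lemma 1, is the theorem of Stromquist and Woodall [15] written for curves, and its bisection step is that of Hobby and Rice [16]. The special case of Theorem 1 in which the mixture is a fair coin follows from the polynomial ham sandwich theorem [17]. The step we add is to realize the splitting of a path of models by multiplying models along that path.

## 2 Fair Risk Minimization Without Randomization

Let $(x,s,y)$ be a random input, group and label, with $y\in\{-1,+1\}$. Let $\mathcal F$ be a vector space of real measurable functions of $x$, where functions that agree almost surely are identified. Classification is invariant under positive scaling, so our results also cover balls in $\mathcal F$.

A *model* is a function $f$ with $f(x)\neq0$ almost surely, and it predicts $\operatorname{sign}f(x)$. We write $\mathcal F^D$ for the linear span of all products of $D$ elements of $\mathcal F$. If $\mathcal F$ consists of the affine functions, then $\mathcal F^D$ consists of the polynomials of degree at most $D$.

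### 2.1 Definitions

Some continuity assumption is necessary, since no deterministic rule imitates a coin on a single input. We use either of the following.

**Definition 1.** The space $\mathcal F$ is *regular* if $\dim\mathcal F\ge2$ and, for every $D$, each nonzero element of $\mathcal F^D$ is a model. It is *diffuse* if it contains the constants and a function $\psi$ such that the law of $\psi(x)$ has no atoms.

If $x$ has a density on a Euclidean space, every space of real analytic functions of dimension at least two is regular. Diffuseness requires only a bias term and one continuous feature. The other features may be categorical and may include $s$.

A *statistic* is a quantity $\mathbb E[\varphi(x)\mathbf 1\{f(x)>0\}]$, where $\varphi$ is a fixed integrable function. Acceptance rates conditional on an event of positive probability are statistics. So is the error $L(f)=\mathbb P\{yf(x)\le0\}$, up to an additive constant.

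A *gap* is a difference of two conditional acceptance rates. For groups $a$ and $b$, the EO gap is
$$G(f)=\mathbb P\{f(x)>0\mid y=1,s=a\}-\mathbb P\{f(x)>0\mid y=1,s=b\}.$$
More generally, $G$ will denote a vector of $q$ gaps. Equalized odds for two groups has $q=2$.

A *mixture* $Q$ predicts with one of finitely many models $f_1,\dots,f_m$, chosen with probabilities $w_1,\dots,w_m$. Its statistics are the corresponding averages. We compare three values:
$$\begin{aligned}
\mathrm{OPT}(\mathcal F,\epsilon)&=\inf\{L(f): f\text{ a model in }\mathcal F,\ \|G(f)\|_\infty\le\epsilon\},\\
\mathrm{MIX}(\mathcal F,\epsilon)&=\inf\{L(Q): Q\text{ a mixture over }\mathcal F,\ \|G(Q)\|_\infty\le\epsilon\},\\
\mathrm{DUAL}(\mathcal F,\epsilon)&=\sup_{\lambda\in\mathbb R^q}\ \inf_{f\text{ a model in }\mathcal F}\ \big[L(f)+\langle\lambda,G(f)\rangle-\epsilon\|\lambda\|_1\big].
\end{aligned}$$
The first is the target problem of [1]. The last is its Lagrangian lower bound.

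### 2.2 From Mixtures to Single Models

Our main result is the following. All proofs are in the supplementary material.

**Theorem 1.** *Let $r$ be a vector of $k\ge2$ statistics, let $Q$ be a mixture of $m$ models in $\mathcal F$, and let*
$$D=(2k-1)^{\lceil\log_2m\rceil}.$$

*(i) If $\mathcal F$ is regular, there is a model $p\in\mathcal F^D$ with $r(p)=r(Q)$. Almost surely, $p$ agrees with the components of $Q$ wherever they are unanimous.*

*(ii) If $\mathcal F$ is diffuse, then for every $\eta>0$ there is a model $p\in\mathcal F^D$ with $\|r(p)-r(Q)\|_\infty\le\eta$.*

By Carathéodory's theorem, $r(Q)$ is also attained by a mixture of at most $k+1$ of the components. The degree needed to match $r(Q)$ therefore depends on $k$ alone.

The construction is simple when there are two components $f$ and $h$. Along the segment $f_\theta=(1-\theta)f+\theta h$, the prediction on each input changes at most once. Hence, for $\theta_1\le\dots\le\theta_{2k-1}$ and wherever no factor vanishes,
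$$\mathbf 1\Big\{\prod_{i=1}^{2k-1}f_{\theta_i}>0\Big\}=\sum_{i=1}^{2k-1}(-1)^{i-1}\mathbf 1\{f_{\theta_i}>0\}.\tag{1}$$
The statistics of the product are thus an alternating sum of points on the curve $\theta\mapsto r(f_\theta)$. Such sums cover the entire chord between the endpoints of the curve.

**Theorem 2.** *Consider $q\ge1$ gaps and let $D_q=(2q+1)^{\lceil\log_2(q+1)\rceil}$. Suppose that $\mathcal F$ is regular and $\epsilon\ge0$, or that $\mathcal F$ is diffuse and $\epsilon>0$. Then*
$$\mathrm{OPT}(\mathcal F^{D_q},\epsilon)\ \le\ \mathrm{MIX}(\mathcal F,\epsilon)\ =\ \mathrm{DUAL}(\mathcal F,\epsilon).$$
*If $\mathcal F$ is regular and finite-dimensional, some model $p\in\mathcal F^{D_q}$ has $\|G(p)\|_\infty\le\epsilon$ and $L(p)=\mathrm{DUAL}(\mathcal F,\epsilon)$.*

For EO between two groups, $D_1=3$. The whole convex accuracy-fairness trade-off of mixtures over $\mathcal F$ is then available to single models in $\mathcal F^3$. The comparison is with the Lagrangian bound of $\mathcal F$; the larger class may have a duality gap of its own.

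The next result shows that a smaller exponent can fail completely.

**Proposition 1.** *Let $q\ge1$ and $0<\eta<1/2$. There is a distribution with groups $0,\dots,q$, in which $x$ has a density on $\mathbb R$, with the following properties for the $q$ EO gaps relative to group $0$.*

*(i) A mixture of two affine models has zero gaps and error at most $\eta$.*

*(ii) Every nonzero polynomial of degree at most $2q$ with $\|G\|_\infty\le\eta^3$ has error at least $(1-\eta)/(q+2)$. The constant model $+1$ has error $1/(q+2)$.*

By Theorem 1, degree $2q+1$ gives exact fairness and error at most $\eta$ on this distribution. So the exponent three in Theorem 2 is optimal. The degree $2k-1$ in Theorem 1 for mixtures of two models is also optimal, for every $k\ge2$.

### 2.3 Learning from a Sample

We now consider EO for two groups and a regular space of finite dimension $d$. We observe $n$ independent examples, of which $n^{+,g}\ge1$ are positive and belong to group $g$. Let $n_*=\min_g n^{+,g}$, and let $\hat L$ and $\hat G$ be the empirical error and gap.

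We assume an oracle which, given $\lambda$, minimizes $\hat L+\lambda\hat G$ over the elements of $\mathcal F$ that vanish at no sample point. This is unconstrained cost-sensitive classification, as in [3].

Signs of products of three elements of $\mathcal F$ form a class of VC dimension $O(d)$. With probability at least $1-\delta$, empirical and true error rates over $n$ examples therefore differ, uniformly on this class, by at most
$$B(\delta,n)=C\sqrt{(d+\log(1/\delta))/n},$$
where $C$ is an absolute constant [18].

**Theorem 3.** *In this setting, for every $\epsilon\ge0$, an algorithm with $O(\log n)$ oracle calls and $O(n^2+nd)$ further operations returns a product $\hat p$ of three models in $\mathcal F$ such that, with probability at least $1-3\delta$,*
$$L(\hat p)\le\mathrm{MIX}(\mathcal F,\epsilon)+2B(\delta,n)+\frac{2d}{n},\qquad
|G(\hat p)|\le\epsilon+2\sum_{g\in\{a,b\}}B(\delta,n^{+,g})+\frac{2d}{n_*}.$$

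Both bounds concern the hard loss, and no condition relates scores to their signs.

The oracle may be computationally hard in general, but for $d=2$ it amounts to sorting. Theorem 3 can thus be applied in polynomial time, on fresh data, to the span of any two linearly independent trained models from a regular space. Two solutions of the convex program in [1] are an example. The output competes with every fair mixture over that span, and the bounds do not depend on the kernel.

## 3 Derandomized Learning with Kernels

Let $\mathcal F$ be the reproducing kernel Hilbert space of a kernel $\kappa$. Then $\mathcal F^D$ is contained in the space of $\kappa^D$, and the norm of a product is at most the product of the norms [19].

For EO between two groups, the classifier of Theorem 1(i) has the form
$$p(x)=\prod_{i=1}^3\big((1-\theta_i)f(x)+\theta_ih(x)\big),$$
unless $h$ is a negative multiple of $f$. Evaluating it requires only the two scores $f(x)$ and $h(x)$. If both models have norm at most $R$, then $p$ has norm at most $R^3$. Every example classified with margin one by both models is classified with margin one by $p$.

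**Many Groups.** The degree in Theorem 1 is quasi-polynomial in $k$. If a small discrepancy is acceptable, a different construction does much better, and it uses neither labels nor group membership.

Let $\mathcal F$ be diffuse and set $f_0=\psi$. Given integers $N$ and $A$, proceed as follows, with all draws independent.

1. Draw $a_0,\dots,a_m$ uniformly from $\{1,\dots,A\}$, and set $U=\prod_{j=0}^mf_j^{2a_j}$.
2. Draw $N$ unlabeled inputs, and order them so that $U(x_1)\le\dots\le U(x_N)$.
3. Draw indices $j_0,\dots,j_N$ according to the mixture weights, and set
$$W_i=f_{j_{i-1}}f_{j_i}U,\qquad p=f_{j_0}\prod_{i=1}^N\big(W_i+|W_i(x_i)|\big).\tag{2}$$

**Theorem 4.** *Let $\mathcal F$ be diffuse and let $Q$ be a mixture of $m$ models. Let $r$ consist of $k$ statistics whose functions $\varphi$ take values in $[0,1]$. For $0<\eta<1$, take $N=\lceil36\eta^{-2}\ln(18k)\rceil$ and $A=\lceil54N/\eta\rceil$. Then the function in Eq. (2) lies in $\mathcal F^D$ with*
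$$D=O\big(m\,\eta^{-5}\log^2(2k)\big),$$
*and $\|r(p)-r(Q)\|_\infty\le\eta$ with probability at least $2/3$. This holds however the zeros of $p$ are classified.*

In particular, acceptance rates on $k$ possibly overlapping groups, each of probability at least $\beta$, are preserved to within $\eta/\beta$.

The idea of assigning random components to small cells comes from hashing [11]. The role of the random exponents is to produce cells between which a polynomial can switch at a degree that does not depend on any margin.

**Which Rules Can Be Derandomized?** A function $H:\{-1,1\}^m\to[-1,1]$ defines a rule that predicts $+1$ with probability
$$\tfrac12\big(1+H(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_m(x))\big).$$
Write $H(\sigma)=\sum_S\hat H(S)\prod_{j\in S}\sigma_j$ and $\|\hat H\|_1=\sum_S|\hat H(S)|$.

**Theorem 5.** *(i) Suppose that $\|\hat H\|_1\le1$, and that $\mathcal F$ is regular and contains the constants. For any models $f_1,\dots,f_m\in\mathcal F$ and any $k\ge2$ statistics, the rule is matched exactly by a model in $\mathcal F^D$, where $D=m(2k-1)^{\lceil\log_2(k+1)\rceil}$.*

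*(ii) Suppose that $\|\hat H\|_1>1$, and let $f_j(x)=x_j$ on $\mathbb R^m$. For every $D$ there is a density with the following property. For each nonzero polynomial of degree at most $D$, its acceptance rate on some orthant differs from that of the rule by at least $2^{-m/2-2}(\|\hat H\|_1-1)$.*

Mixtures have $\|\hat H\|_1=1$, so they lie exactly on the boundary. The conjunction of two tests and the majority of three both have $\|\hat H\|_1=2$. Thus a bounded degree always suffices to imitate a random choice among three linear classifiers, but not to imitate their majority vote. Part (ii) extends the obstruction of Minsky and Papert [12] to randomized rules and to the matching of rates.

## 4 Conclusion and Future Work

We have shown that, for regular or diffuse classes, the advantage of randomization in fair classification is recovered by a fixed power of the kernel. For one constraint the optimal exponent is three. For finite-dimensional regular classes, the resulting classifier can be learned with an unconstrained oracle.

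We have not determined the optimal exponent for $q\ge2$. For equalized odds our upper bound is $25$, and in general it is open whether a degree polynomial in $q$ suffices for an exact match. An extension to multi-class prediction would need a new idea, because a multi-class decision can change several times along a segment of models.

# Supplementary Material

## A Two Lemmas

We include a proof of the first lemma, following [15], because we need it for arbitrary continuous curves.

**Lemma 1.** *Let $k\ge2$, let $\gamma:[0,1]\to\mathbb R^k$ be continuous, and let $t\in[0,1]$. There are $0\le\theta_1\le\dots\le\theta_{2k-1}\le1$, with $\theta_1=0$ or $\theta_{2k-1}=1$, such that*
$$\sum_{i=1}^{2k-1}(-1)^{i-1}\gamma(\theta_i)=(1-t)\gamma(0)+t\gamma(1).$$

**Proof.** Set $\nu([\alpha,\beta])=\gamma(\beta)-\gamma(\alpha)$, extend $\nu$ additively to finite unions of intervals, and let $v=\nu([0,1])$. Identify $0$ with $1$ to form a circle. Call $t$ *attainable* if $\nu(S)=tv$ for some union $S$ of at most $k-1$ nonoverlapping arcs. Both $0$ and $1$ are attainable. Taking complements shows that $1-t$ is attainable whenever $t$ is.

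We claim that $t/2$ is also attainable. Lay the arcs of $S$ end to end. For $z$ in the unit sphere of $\mathbb R^{k+1}$, cut the resulting segment into consecutive pieces $S_0,\dots,S_k$ of relative lengths $z_0^2,\dots,z_k^2$. The map
$$z\mapsto\sum_{i=0}^k\operatorname{sign}(z_i)\,\nu(S_i)\in\mathbb R^k$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At this zero, the $k$ cuts divide $S$ into at most $2k-1$ arcs, which form two classes of value $tv/2$ each. One class contains at most $k-1$ arcs, proving the claim. It follows that every dyadic $t$ is attainable.

If $t$ is attainable, then $S$ or its complement is a union of $k-1$ ordered, possibly degenerate, intervals $[\alpha_i,\beta_i]$ of $[0,1]$. In the first case, the points $0,\alpha_1,\beta_1,\dots,\alpha_{k-1},\beta_{k-1}$ give the alternating sum $\gamma(0)+tv$. In the second case, the points $\alpha_1,\beta_1,\dots,\alpha_{k-1},\beta_{k-1},1$ give $\gamma(1)-(1-t)v$, which is the same vector.

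By compactness, the set of $t$ for which the lemma holds is closed. It contains the dyadic numbers, so it equals $[0,1]$. ∎

Call $(f_\theta)_{\theta\in[0,1]}$ a *monotone path* if every $f_\theta$ is a model in $\mathcal F$ and, for almost every $x$, the function $\theta\mapsto f_\theta(x)$ is continuous and has at most one zero.

**Lemma 2.** *Let $r$ consist of $k\ge2$ statistics. For every monotone path and every $t\in[0,1]$, some product $p$ of $2k-1$ models on the path satisfies $r(p)=(1-t)r(f_0)+t\,r(f_1)$.*

**Proof.** Each $f_\theta$ is nonzero almost surely, so $\gamma(\theta)=r(f_\theta)$ is continuous by dominated convergence. Choose the $\theta_i$ by Lemma 1 and let $p=\prod_if_{\theta_i}$.

For almost every $x$, all the factors are nonzero and their signs change at most once. If the first $j$ are positive and the rest are negative, both sides of Eq. (1) equal $1$ for odd $j$ and $0$ for even $j$. If the first $j$ are negative and the rest are positive, both sides equal $1$ for even $j$ and $0$ for odd $j$.

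Thus Eq. (1) holds almost surely. Integrating it against each $\varphi$ gives $r(p)=\sum_i(-1)^{i-1}\gamma(\theta_i)$. ∎

## B Proofs

**Proof of Theorem 1.** (i) First consider two models $f$ and $h$. If $h$ is not a negative multiple of $f$, then $(1-\theta)f+\theta h$ is never the zero element. By regularity, it is a monotone path. Wherever $f$ and $h$ have the same sign, so does every product of an odd number of models on this path.

If $h$ is a negative multiple of $f$, choose $e\in\mathcal F$ linearly independent of $f$, and use
$$f_\theta=\cos(\pi\theta)f+\sin(\pi\theta)e.$$
This is a monotone path from $f$ to $-f$, and $-f$ makes the same predictions as $h$. In this case $f$ and $h$ almost never agree.

In both cases, Lemma 2 replaces any mixture of $f$ and $h$ with a model in $\mathcal F^{2k-1}$ that has the same statistics and respects unanimity.

Each $\mathcal F^j$ is again regular. Indeed, $(\mathcal F^j)^{j'}=\mathcal F^{jj'}$, and multiplication by $f^{j-1}$ embeds $\mathcal F$ in $\mathcal F^j$.

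Now pad $Q$ to $2^{\lceil\log_2m\rceil}$ components by adding copies of $f_1$ with weight zero. Merge the components in pairs, giving each merged model the total weight of its pair, and repeat. Each round halves the number of components, multiplies the degree by $2k-1$, and preserves the statistics and unanimity.

(ii) Let $f$ and $h$ be models, and put $h'=h+u+v\psi$. For independent inputs $x,x'$, the equation
$$\frac{h'(x)}{f(x)}=\frac{h'(x')}{f(x')}$$
is affine in $(u,v)$. Its linear part vanishes only if $f(x)=f(x')$ and $\psi(x)=\psi(x')$, which has probability zero. By Fubini's theorem, for almost every $(u,v)$ the equation holds with probability zero. For such $(u,v)$ the law of $h'/f$ has no atoms, so the segment from $f$ to $h'$ is a monotone path.

We may choose such $(u,v)$ arbitrarily close to zero, and then $r(h')$ is arbitrarily close to $r(h)$ by dominated convergence. Lemma 2 therefore performs a merge with arbitrarily small error. Each $\mathcal F^j$ contains $1$ and $\psi$, so it is diffuse. The finitely many merges used in part (i) can thus be made with total error at most $\eta$. ∎

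**Proof of Theorem 2.** Let $V(u)$ be the infimum of $L(Q)$ over mixtures with $G(Q)=u$. This function is convex. Since $G(-f)=-G(f)$, its domain is symmetric and contains $0$ in its relative interior. The box $[-\epsilon,\epsilon]^q$ is polyhedral and contains $0$. Fenchel duality [20, Theorem 31.1] gives
$$\inf_{\|u\|_\infty\le\epsilon}V(u)=\sup_\lambda\Big[\inf_u\big(V(u)+\langle\lambda,u\rangle\big)-\epsilon\|\lambda\|_1\Big].$$
This says that $\mathrm{MIX}=\mathrm{DUAL}$.

Given a feasible mixture, minimize its error over the weights while keeping its gaps fixed. This linear program has $q+1$ equality constraints, so some optimal solution has at most $q+1$ nonzero weights. Apply Theorem 1 to $(L,G)$, with $k=m=q+1$. In the regular case, we obtain a feasible model in $\mathcal F^{D_q}$ with no larger error.

In the diffuse case, first move an arbitrarily small weight to a constant model. Since $\epsilon>0$, the mixture becomes strictly feasible. After the same reduction, Theorem 1(ii) gives a feasible model whose error exceeds the original error by an arbitrarily small amount.

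Finally, suppose that $\mathcal F$ is regular and finite-dimensional. Then $(L,G)$ is continuous on the unit sphere of $\mathcal F$, so the convex hull of its range is compact. An optimal mixture exists, and it is matched exactly. ∎

**Proof of Proposition 1.** Take consecutive unit intervals in the order
$$I,\ M_1,\ J_1,\ M_2,\ J_2,\ \dots,\ M_q,\ J_q,\ J_0,\ M_{q+1}.$$
All masses below are uniform within their intervals. Negative examples have probability $1/(q+2)$ and lie in $I$. Positive examples are divided equally among the groups, with the following conditional laws.

- Every group has mass $(1-\eta)/(q+1)$ on each $M_i$.
- Group $g\ge1$ has its remaining mass $\eta$ on $J_g$.
- Group $0$ has mass $\eta^2$ on $I$ and mass $\eta-\eta^2$ on $J_0$.

If a classifier accepts a fraction $\rho(S)$ of each interval $S$, its gaps are
$$G_g=\eta\,\rho(J_g)-\eta^2\rho(I)-(\eta-\eta^2)\rho(J_0).\tag{3}$$

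The threshold that accepts everything to the right of $I$ has all gaps equal to $\eta^2$. The threshold that accepts only $J_0\cup M_{q+1}$ has all gaps equal to $-(\eta-\eta^2)$. Mixing them with weights $1-\eta$ and $\eta$ gives zero gaps. The mixture has no false positives. Its false negative rate is at most $\eta$ in group $1$, and hence in every group. This proves (i).

Now consider a nonzero polynomial with $\|G\|_\infty\le\eta^3$ and error below $(1-\eta)/(q+2)$. The error bound forces $\rho(I)<1-\eta$, and $\rho(M_i)>0$ for every $i$. If $\rho(J_g)=1$ for some $g\ge1$, then Eq. (3) gives
$$G_g\ge\eta^2(1-\rho(I))>\eta^3,$$
a contradiction. The polynomial therefore takes a negative value in each of $I,J_1,\dots,J_q$, and a positive value in each of $M_1,\dots,M_{q+1}$. These intervals alternate, so it has at least $2q+1$ roots. ∎

**Proof of Theorem 3.** Fix a basis of $\mathcal F$. Almost surely, no nonzero element of $\mathcal F$ vanishes at $d$ sample points. To see this, note that given any $j<d$ points, some nonzero element vanishes on them, and by regularity it almost surely does not vanish at a further independent point. The evaluation vectors of any $d$ sample points are therefore linearly independent.

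Set $\hat\epsilon=\epsilon+\sum_gB(\delta,n^{+,g})$. With probability at least $1-3\delta$, uniform convergence holds for the error and for both true positive rates, over all products of three models. For the two rates, we apply the bound conditionally on the group counts. Single models are covered, since $f$ and $f^3$ have the same sign.

Fix in advance an optimal mixture $Q^*$, which exists by the proof of Theorem 2. Its components almost surely vanish at no sample point. On the event above, $|\hat G(Q^*)|\le\hat\epsilon$.

*Step 1: finding two models.* Call the oracle with $\lambda=0$. If its answer satisfies $|\hat G|\le\hat\epsilon$, return the cube of that answer; the bounds follow from uniform convergence. Otherwise, exchanging the groups if necessary, assume that $\hat G>\hat\epsilon$.

Next call the oracle with $\lambda=n^2$. Comparison with the negative of the first answer shows that the new answer has $\hat G\le n^{-2}$. Since $\hat G$ is an integer multiple of $1/(n^{+,a}n^{+,b})>n^{-2}$, it has $\hat G\le0$.

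After $\lceil3\log_2n\rceil$ bisection steps, we have multipliers $0\le\lambda_1\le\lambda_2\le\lambda_1+1/n$ whose answers $f$ and $h$ satisfy $\hat G(f)>\hat\epsilon\ge\hat G(h)$. Let $Q$ be the mixture of $f$ and $h$ with $\hat G(Q)=\hat\epsilon$, and let $t$ be the weight of $h$. Optimality of the two answers gives
$$\hat L(f)+\lambda_1(\hat G(f)-\hat\epsilon)\le\hat L(Q^*),\qquad
\hat L(h)+\lambda_2(\hat G(h)-\hat\epsilon)\le\hat L(Q^*).$$
Moreover, $t(\hat\epsilon-\hat G(h))=(1-t)(\hat G(f)-\hat\epsilon)\le1$. Averaging the two inequalities with weights $1-t$ and $t$ yields
$$\hat L(Q)\le\hat L(Q^*)+1/n.$$

*Step 2: merging them.* Follow the path from $f$ to $h$ used in Theorem 1(i). Away from the parameters at which some sample score is zero, it produces a sequence of at most $n+1$ labelings of the sample. Choose one model for each. Consecutive labelings differ on at most $d-1$ points.

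Apply Lemma 1, with $k=2$, to the polygonal curve through their values $(\hat L,\hat G)$. Round each of the three parameters down to a vertex. This preserves their order and moves at most two of them, since one is an endpoint. By Eq. (1), the product $\hat p$ of the three corresponding models satisfies
$$|\hat L(\hat p)-\hat L(Q)|\le\frac{2(d-1)}n,\qquad|\hat G(\hat p)-\hat G(Q)|\le\frac{2(d-1)}{n_*}.$$
Such a product is found by checking the $O(n^2)$ ordered triples of vertices that contain an endpoint, each in constant time. Combining these inequalities with Step 1 and uniform convergence proves both bounds. ∎

**Proof of Theorem 4.** The degree of Eq. (2) is at most $1+2N(1+(m+1)A)$, which is of the stated order.

Let $\xi(x)=(\ln|f_j(x)|)_{j=0}^m$. For two inputs, put $\Delta=\xi(x)-\xi(x')$, and call them *separated* if $|\langle a,\Delta\rangle|>\|\Delta\|_\infty$. Independent inputs have $\Delta\ne0$ almost surely, because $f_0=\psi$. Choose a largest coordinate of $\Delta$ in absolute value and fix the other entries of $a$. At most three values of the remaining entry violate separation. Two independent inputs thus fail to be separated with probability at most $3/A$.

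Let $E$ be the set of inputs that fail to be separated from some $x_i$. Its expected probability is at most $3N/A\le\eta/18$. By Markov's inequality, $\mathbb P(E)\le\eta/2$ with probability at least $8/9$.

For $x\notin E$ and $\Delta=\xi(x)-\xi(x_i)$, we have
$$\ln|W_i(x)|-\ln|W_i(x_i)|=2\langle a,\Delta\rangle+\Delta_{j_{i-1}}+\Delta_{j_i}.$$
This has the sign of $\langle a,\Delta\rangle$, which is the sign of $U(x)-U(x_i)$. Hence the $i$-th factor in Eq. (2) is positive if $U(x)<U(x_i)$, and otherwise has the sign of $f_{j_{i-1}}(x)f_{j_i}(x)$.

Let $C_l$ be the set of $x\notin E$ for which exactly $l$ of the values $U(x_i)$ lie below $U(x)$. The signs telescope, and so
$$\operatorname{sign}p=\operatorname{sign}f_{j_l}\quad\text{on }C_l.$$

If two fresh inputs lie in the same cell $C_l$, they are adjacent when all $N+2$ inputs are ordered by $U$, with ties broken at random. By exchangeability, this has probability at most $2/(N+2)$. Therefore $\sum_l\mathbb P(C_l)^2\le18/N$ with probability at least $8/9$.

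Condition on $a$ and on the $x_i$, and assume that both bounds hold. The sets $E$ and $C_l$ are then fixed, while the indices $j_l$ remain independent. For each $\varphi$, the variables
$$\mathbb E_x\big[\varphi(x)\mathbf 1\{x\in C_l,\ f_{j_l}(x)>0\}\big],\qquad l=0,\dots,N,$$
are independent and lie in $[0,\mathbb P(C_l)]$. Their expectations sum to the contribution of $E^c$ to the statistic of $Q$. By Hoeffding's inequality, their sum deviates from this value by more than $\eta/2$ with probability at most
$$2\exp(-\eta^2N/36)\le\frac1{9k}.$$
The set $E$ contributes a discrepancy of at most $\eta/2$, and $p$ has no zeros outside $E$. A union bound completes the proof. ∎

**Proof of Theorem 5.** Let $\mathcal W$ be the convex hull of the signed parities $\pm\prod_{j\in S}\sigma_j$. This is exactly the set of functions whose Fourier $\ell_1$ norm is at most one.

(i) Since $H\in\mathcal W$, the rule has the same acceptance probabilities as a mixture of the models $\pm\prod_{j\in S}f_j$. These models lie in the regular space $\mathcal F^m$, because $\mathcal F$ contains the constants. Reduce the mixture to $k+1$ components by Carathéodory's theorem, and apply Theorem 1(i).

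(ii) Let $x_j=\sigma_je^{\xi_j}$, where $\sigma$ is uniform on $\{-1,1\}^m$ and $\xi$ is independent of $\sigma$ and uniform on $[0,\Lambda]^m$. A polynomial $p=\sum_\alpha c_\alpha x^\alpha$ of degree at most $D$ has at most $T=(D+1)^m$ nonzero terms. The logarithm of the absolute value of a term is $\ln|c_\alpha|+\langle\alpha,\xi\rangle$.

Two distinct exponent vectors differ by at least one in some coordinate. The corresponding terms are therefore within a factor $T$ of each other with probability at most $2\ln T/\Lambda$. Outside an event of probability at most $\tau=T^2\ln T/\Lambda$, which depends only on $\xi$, one term exceeds the sum of all the others in absolute value. For such $\xi$, the function $\sigma\mapsto\operatorname{sign}p(x)$ is a signed parity.

It follows that $H_p(\sigma)=\mathbb E[\operatorname{sign}p(x)\mid\sigma]$ is within $\tau$ of some $K\in\mathcal W$ in the supremum norm. On the other hand, Parseval's identity and the Cauchy–Schwarz inequality give
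$$\|H-K\|_\infty\ge2^{-m/2}\|\hat H-\hat K\|_1\ge2^{-m/2}(\|\hat H\|_1-1).$$
Choose $\Lambda$ so large that $\tau$ is at most half of the last quantity. This choice does not depend on $p$. On the orthant $\sigma$, the two acceptance rates differ by $|H(\sigma)-H_p(\sigma)|/2$, and the stated bound follows. ∎
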